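# Optimal Ultimate Bounds for Multi-Target Tracking on Cellular Sheaves from Sampled Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanks et al. showed that proportional feedback through a sheaf Laplacian brings fully actuated agents with unknown nonlinear drift near the harmonic extension of moving targets. This paper determines how near they can get when noise-free relative measurements are sampled synchronously with period $h$ and messages travel one hop per sample. For every sheaf with a unique harmonic extension, directed or undirected, the least worst-case ultimate error in each coordinate of each agent is, to first order in $h$, an explicit sum over spaces of local sections. One linear controller that knows the sheaf attains all of these values, and no deterministic controller improves on any of them. Over undirected sheaves of condition number at most $\kappa$, with persistent velocity mismatch of Euclidean norm at most $\bar d$, the optimal worst-case ensemble error is $\gamma(\kappa)\bar d h$ to first order, where $\gamma(\kappa)/\sqrt\kappa\to c_*\in(0.662,0.670)$. A controller without messages achieves the factor $\sqrt\kappa$, while sampled proportional feedback cannot beat $(\kappa+1)/2$. Convergence is semi-global and exponential. With an exponentially shrinking period, the error tends to zero at any prescribed rate with bounded velocity commands.

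## I. Introduction

Agents that sense only their neighbors can still coordinate, because disagreement spreads through the network [1]. When they follow a leader by proportional feedback, their sensitivity to disturbances is governed by the smallest eigenvalue of the grounded graph Laplacian [2]. Cellular sheaves [3] carry this picture over to teams whose members have state spaces of different dimensions.

Hanks, Nino, Bou Barcelo, Copeland, Dixon, and Fairbanks [4] posed multi-target tracking as harmonic extension on a sheaf. For an undirected network with trivial relative cohomology, their Theorem 1 gives semi-global exponential convergence of the error to a ball. Its radius is at least $\bar d/(k_1\lambda_{\min}\{\mathcal H\})$, where $k_1$ is the gain, $\mathcal H$ is the agent block of the sheaf Laplacian, and $\bar d$ bounds the velocity mismatch. Directed topologies were left open. Fallin et al. [5] later obtained convergence to a neighborhood for one target and switching undirected topologies.

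With continuous measurements, the ball shrinks as the gain grows, and on ordinary graphs signum-based designs remove it entirely [6], [7]. A best possible accuracy emerges once information travels at a finite rate. The closest results of that kind concern online optimization. Madden, Becker, and Dall'Anese [8] showed that gradient descent follows a drifting minimizer to within $(\kappa+1)/2$ times the drift per step. They improved this factor to about $11.66\sqrt\kappa$, and proved the lower bound $(\sqrt\kappa-1)/2$ for methods confined to the span of past gradients. They also computed a lag of $\sqrt\kappa$ for heavy-ball momentum on a uniformly translating quadratic. Their objectives are more general than the quadratic energy of a sheaf, but their bounds do not identify the optimum, either for a given network or in the worst case.

### Contributions

This paper keeps the plant and objective of [4], but allows the agents only synchronous, noise-free samples and one hop of communication per sample. The results are as follows.

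- **Stability (Theorem 1).** Semi-global exponential convergence holds with sampled data, and the residual ball disappears if the period shrinks exponentially. Directed topologies with invertible $\mathcal H$ are covered, as are undirected ones with nontrivial relative cohomology.
- **The optimal bound on each sheaf (Theorem 2).** For invertible $\mathcal H$, the best ultimate bound in every coordinate is determined to first order in the period, among all deterministic controllers. It is at most $N\bar d h$ for $N$ agents, however small $\lambda_{\min}\{\mathcal H\}$ is.
- **The optimal bound for a given condition number (Theorem 3).** For undirected sheaves and a Euclidean mismatch bound, the minimax constant is identified. It is approached by controllers that know only their incident restriction maps and spectral bounds. A controller without messages is within a factor of two.

The tools have earlier sources. Momentum is due to Polyak [9], and weighted energy bounds on peak gain appear in [10]. Feedback of reconstructed disturbances follows system level synthesis [11]. The Hahn–Banach and indistinguishability arguments come from optimal recovery [12]. Lower bounds from polynomials and paths follow [13], [14], and the link between polynomial iterations and orthogonal polynomials is classical [15].

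## II. Preliminaries

The sheaf notation follows [4]. Let $G=(V,E)$ be a finite simple graph.

**Definition 1.** A *cellular sheaf* $\mathcal F$ on $G$ consists of Euclidean spaces $\mathcal F(i)$ and $\mathcal F(ij)$ for the vertices and edges, and linear restriction maps $\mathcal F_{i\unlhd ij}:\mathcal F(i)\to\mathcal F(ij)$.

A *0-cochain* is an element of $C^0(G;\mathcal F)\triangleq\bigoplus_i\mathcal F(i)$, and each $\mathcal F(i)$ is regarded as a subspace of this sum. After the edges are oriented arbitrarily, the *coboundary* is
$$(\delta\mathbf x)_{ij}\triangleq\mathcal F_{i\unlhd ij}x_i-\mathcal F_{j\unlhd ij}x_j .$$
A cochain is a *local section* along a set of edges if its coboundary vanishes on them.

The following case of Sion's minimax theorem [16] is used. Let $\mathcal P$ be a convex set and $\mathcal M$ a compact convex set, each in a topological vector space. If $F:\mathcal P\times\mathcal M\to\mathbb R$ is continuous and convex in its first argument, and continuous and concave in its second, then $\inf_{\mathcal P}\sup_{\mathcal M}F=\sup_{\mathcal M}\inf_{\mathcal P}F$.

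## III. Problem Formulation

### A. System Dynamics

Let $V=V_q\sqcup V_p$ consist of $N$ agents and a set of targets, with dynamics
$$
\begin{aligned}
\dot q_i&=f_i(q_i,t)+g_i(q_i,t)u_i+\omega_i(t), && i\in V_q,\\
\dot p_j&=f_j(p_j,t)+\omega_j(t), && j\in V_p .
\end{aligned}\tag{1}
$$
The states lie in the vertex stalks and form the cochain $\mathbf x=(\mathbf q,\mathbf p)$. The states, drifts, and disturbances are unknown. Subscripts $q$ and $p$ denote stacking over agents and targets.

**Assumption 1.** The drifts are $\mathcal C^1$, the disturbances are continuous, and $\mathbf p(t)$ exists for all $t\ge t_0$. Each $g_i$ is continuous with full row rank. As in [4], agent $i$ can apply $u_i=g_i^+v_i$ for any *velocity command* $v_i$.

### B. Communication Topology

Agent $i$ senses a subset $N_i$ of its neighbors in $G$ and receives messages from the agents in $N_i$. The topology is *undirected* if every agent senses all of its neighbors. For $j\in N_i$, the reading is
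$$y_{ij}\triangleq\mathcal F_{j\unlhd ij}x_j-\mathcal F_{i\unlhd ij}q_i .$$
The disagreements $\eta_i\triangleq-\sum_{j\in N_i}\mathcal F_{i\unlhd ij}^\top y_{ij}$ define matrices $\mathcal H$ and $B$ through
$$\eta=\mathcal H\mathbf q-B\mathbf p .$$
Let $\operatorname{dist}(l,i)\in\{0,\dots,N-1,\infty\}$ be the number of hops that a message needs to get from agent $l$ to agent $i$.

A *schedule* is a predetermined sequence $t_k\uparrow\infty$ whose periods $h_k\triangleq t_{k+1}-t_k$ are nonincreasing and satisfy $h_{k+1}/h_k\to1$. Constant periods are included. Write $h(t)\triangleq h_k$ on $[t_k,t_{k+1})$ and $h_\infty\triangleq\lim h_k$.

**Definition 2.** A *controller* is a deterministic rule of the following kind. At $t_k$, each agent takes its readings and receives the messages sent to it at $t_{k-1}$. From all of its data so far, it chooses new messages and an integrable velocity command on $[t_k,t_{k+1})$.

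The rule may be nonlinear and may depend on the whole sheaf. Memory and message size are unrestricted.

### C. Control Objective

A configuration $\mathbf q$ with $\eta=0$ is a *harmonic extension* of $\mathbf p$.

**Assumption 2.** Either $\mathcal H$ is invertible, or the topology is undirected and $\mathcal H\ne0$.

In the undirected case, splitting $\delta=[\delta_q\ \ \delta_p]$ gives $\mathcal H=\delta_q^\top\delta_q$ and $B=-\delta_q^\top\delta_p$. The kernel of $\mathcal H$ is then the relative cohomology that [4] requires to vanish. In both cases $\operatorname{im}B\subseteq\mathcal X\triangleq\operatorname{im}\mathcal H$. Let $\Pi$ be the orthogonal projector onto $\mathcal X$, and define the tracking error
$$\mathbf e\triangleq-\mathcal H^+\eta=\mathcal H^+B\mathbf p-\Pi\mathbf q .$$
Then $\eta=-\mathcal H\mathbf e$, and $\mathbf q+\mathbf e$ is the harmonic extension nearest to $\mathbf q$. Define also the *velocity mismatch*
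$$\mathbf d\triangleq\mathcal H^+B\dot{\mathbf p}(t)-f_q(\mathbf q,t)-\omega_q(t).$$

**Assumption 3.** There are a compact convex set $\mathcal W=-\mathcal W$ with nonempty interior and a nondecreasing function $\rho\ge0$ such that, for all $\mathbf q$ and $t$, the mismatch $\mathbf d$ lies within distance $\rho(\|\mathbf e\|)\|\mathbf e\|$ of $\mathcal W$.

Set $\bar d\triangleq\max_{w\in\mathcal W}\|w\|$.

**Remark 1.** In [4], $\mathbf d=f_B+\tilde f+\Delta$ with $\|f_B\|\le\bar f$, $\|\Delta\|\le\bar\omega$, and $\|\tilde f\|\le\rho(\|\mathbf e\|)\|\mathbf e\|$. Assumption 3 therefore holds there with $\mathcal W$ the ball of radius $\bar f+\bar\omega$. It also holds with the smaller set
$$\{b+\mathcal H^{-1}B\omega_p-\omega_q:\ \|b\|\le\bar f,\ \|\omega_j\|\le\bar\omega_j\text{ for all }j\in V\},$$
which retains the individual disturbance bounds.

**Problem 1.** Find a controller that makes $\mathbf e$ converge semi-globally and exponentially to a neighborhood of zero, and that minimizes the worst-case value of $\limsup_{t\to\infty}\|\mathbf e(t)\|/h(t)$, or of its analogue for a single coordinate.

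## IV. Control Design

Each controller below chooses a displacement $\mathbf s_k=(s_{i,k})_i\in\mathcal X$ and applies
$$u_i=g_i^+s_{i,k}/h_k\quad\text{on }[t_k,t_{k+1}).$$
Then $\dot{\mathbf e}=\Pi\mathbf d-\mathbf s_k/h_k$. With $\mathbf e_k\triangleq\mathbf e(t_k)$,
$$\mathbf e_{k+1}=\mathbf e_k-\mathbf s_k+w_{k+1},\qquad w_{k+1}\triangleq\int_{t_k}^{t_{k+1}}\Pi\mathbf d\,dt .\tag{2}$$
Put $w_0\triangleq\mathbf e_0$, and let all signals vanish at negative indices.

**Definition 3.** Such a controller is a *linear law* with *response* $R_r:\mathcal X\to\mathcal X$, where $R_0=I$, if $\mathbf s_k=\sum_{r\ge0}(R_r-R_{r+1})w_{k-r}$ for all $k$. By (2), this is equivalent to
$$\mathbf e_k=\sum_{r\ge0}R_rw_{k-r}\quad\text{for all }k.\tag{3}$$
For $\theta\ge1$, its *gains* are
$$\Lambda_\theta\triangleq\sup_{z\in\mathcal X,\ \|z\|=1}\ \sum_{r\ge0}\theta^{r+1}\|R_r^\top z\|,\qquad C_\theta\triangleq\sup_{r\ge0}\theta^r\|R_r\|\le\Lambda_\theta .$$

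### A. The Local-Section Law

Let $\mathcal H$ be invertible, and write $\Psi\mathbf x\triangleq\mathcal H^{-1}B\mathbf p-\mathbf q$. Let $\Gamma_{i,r}$ be the space of cochains that are local sections along every edge sensed by an agent $l$ with $\operatorname{dist}(l,i)<r$. The spaces $W_{i,r}\triangleq\Psi\Gamma_{i,r}$ decrease with $r$, starting from $W_{i,0}=\mathcal X$. They contain the errors that can stay hidden from agent $i$ for $r$ samples. For $z\in\mathcal F(i)$, define
$$\varphi_{i,r}(z)\triangleq\max_{w\in\mathcal W\cap W_{i,r}}\langle z,w\rangle,\qquad \Phi_i(z)\triangleq\sum_{r=0}^{N-1}\varphi_{i,r}(z).\tag{4}$$

Fix an orthonormal basis of each agent stalk. The set $\mathcal W$ is the unit ball of a norm. By the Hahn–Banach theorem, for each basis vector $z\in\mathcal F(i)$ and each $r<N$ there is $z^r\in\mathcal X$ with
$$z^r-z\perp W_{i,r},\qquad\max_{w\in\mathcal W}\langle z^r,w\rangle=\varphi_{i,r}(z).\tag{5}$$
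If $\mathcal W$ is a Euclidean ball, take $z^r$ to be the orthogonal projection of $z$ onto $W_{i,r}$. Set $z^r\triangleq0$ for $r\ge N$. The *local-section law* is
$$\langle z,s_{i,k}\rangle\triangleq\sum_{r=0}^{N-1}\langle z^r-z^{r+1},w_{k-r}\rangle .\tag{6}$$

**Lemma 1.** Equation (6) defines a controller. It is a linear law with $R_r^\top z=z^r$ on the basis vectors, so $R_r=0$ for $r\ge N$.

*Proof.* First, $z\perp W_{i,N}$. To see this, let $S$ be the set of agents at finite distance to $i$. The rows of $\mathcal H$ indexed by $S$ vanish outside the columns indexed by $S$. Hence $\mathcal H$ is block triangular and $\mathcal H_{SS}$ is invertible. For $\mathbf x\in\Gamma_{i,N}$, one has $0=\eta_S=-\mathcal H_{SS}(\Psi\mathbf x)_S$, so $(\Psi\mathbf x)_i=0$. The orthogonality in (5) thus holds for $r=N$ as well, and
$$z^r-z^{r+1}\perp W_{i,r+1}\qquad(0\le r<N).$$

Let $\zeta_0\triangleq\mathbf x(t_0)$ and $\zeta_k\triangleq\mathbf x(t_k)-\mathbf x(t_{k-1})-(\mathbf s_{k-1},0)$. By (2), $\Psi\zeta_k=w_k$. At $t_k$, each agent computes $\delta\zeta_k$ on the edges it senses. It uses its last two readings, its own last displacement, and those sent by the agents it senses. These values are then relayed. By $t_{k+r}$, agent $i$ knows $\zeta_k$ modulo $\Gamma_{i,r+1}$, and hence $w_k$ modulo $W_{i,r+1}$. Every term of (6) is therefore known at $t_k$. Since $z^0=z$, Definition 3 applies. ∎

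### B. The Momentum Law

For the next two laws, the topology is undirected and the nonzero eigenvalues of $\mathcal H$ lie in a known interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, with $\kappa\triangleq\overline\lambda/\underline\lambda>1$. Let $\sigma\in(0,1)$ solve $1+\sigma^2=\kappa(1-\sigma)^2$, and set $\tau\triangleq1+\sigma+\sigma^2$. The *momentum law* is
$$s_{i,k}\triangleq\sigma^2s_{i,k-1}-(\tau/\overline\lambda)\,\eta_i(t_k).\tag{7}$$
It uses the same signal as [4] and sends no messages. Its tuning differs from Polyak's.

**Lemma 2.** For $1\le\theta<\sigma^{-1/2}$, the law (7) is a linear law with
$$C_\theta\le2,\qquad\Lambda_\theta\le\theta\sqrt{\frac{\kappa(1-\sigma)}{1-\theta^2\sigma}} .$$
In particular, $\Lambda_1\le\sqrt\kappa$.

*Proof.* Equations (2) and (7) form a linear time-invariant system. On an eigenspace of $\mathcal H$ with eigenvalue $y\overline\lambda$, where $y\in[1/\kappa,1]$, its response is the scalar sequence
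$$R_{r+1}=TR_r-\sigma^2R_{r-1},\qquad R_{-1}=R_0=1,\qquad T\triangleq1+\sigma^2-\tau y .$$
Induction gives
$$R_r^2-TR_rR_{r-1}+\sigma^2R_{r-1}^2=\tau y\,\sigma^{2r}.\tag{8}$$
The left side is at least $(1-T^2/4\sigma^2)R_r^2$. At $y=1$ one has $T=-\sigma$, and at $y=1/\kappa$ one has $T=\sigma(2-y)$. So $1-T^2/4\sigma^2\ge3y/4$ at both endpoints, and by concavity throughout the interval. As $\tau\le3$, this yields $|R_r|\le2\sigma^r$.

The series $S\triangleq\sum_{r\ge0}\sigma^{-r}R_r^2$ and $Q\triangleq\sum_{r\ge0}\sigma^{-r}R_rR_{r-1}$ therefore converge. Summing the recursion against $\sigma^{-r}R_r$, and (8) against $\sigma^{-r}$, gives
$$\sigma(1+\sigma)Q=TS+\sigma,\qquad(1+\sigma)S-TQ+\sigma^2=\frac{\tau y}{1-\sigma}.$$
Eliminating $Q$ gives $(1-\sigma)DS=D'$, where
$$D\triangleq2(1+\sigma^2)y-\tau y^2-(1-\sigma)^2,\qquad D'\triangleq\sigma\bigl(2\sigma y+(1-\sigma)^2\bigr)>0 .$$
Expanding both sides verifies the identity
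$$(1+\sigma^2)D-D'=\tau(1+\sigma^2)(1-y)(y-1/\kappa).$$
The right side is nonnegative. Hence $D>0$ and $S\le(1+\sigma^2)/(1-\sigma)=\kappa(1-\sigma)$. By the spectral theorem, $\sum_r\sigma^{-r}\|R_r^\top z\|^2\le\kappa(1-\sigma)$ for every unit $z\in\mathcal X$. The Cauchy–Schwarz inequality now gives the bound on $\Lambda_\theta$. ∎

### C. Polynomial Laws

Let $\mathcal P_r$ be the set of real polynomials $P$ of degree at most $r$ with $P(0)=1$. Given $P_r\in\mathcal P_r$ for $0\le r\le J$, the associated *polynomial law* is
$$\xi_k\triangleq\mathbf e_k-\sum_{r=1}^{J-1}P_r(\mathcal H)\xi_{k-r},\qquad\mathbf s_k\triangleq\sum_{r=0}^{J-1}(P_r-P_{r+1})(\mathcal H)\,\xi_{k-r}.\tag{9}$$

**Lemma 3.** Equation (9) defines a controller with finite memory, in which agent $i$ needs only its own block row of $\mathcal H$. Its response is $R_{aJ+r}=(P_J^aP_r)(\mathcal H)$ for $a\ge0$ and $0\le r<J$.

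*Proof.* At $t_k$, agent $i$ computes and sends its block of $\mathcal H^{a+1}\xi_{k-a}$ for $0\le a<J$. For $a\ge1$, this takes one multiplication by $\mathcal H$ of blocks computed at $t_{k-1}$. For $a=0$, use
$$\mathcal H\xi_k=-\eta(t_k)-\sum_{r=1}^{J-1}\mathcal HP_r(\mathcal H)\xi_{k-r}.$$
The sum involves only vectors $\mathcal H^{a+1}\xi_{k-r}$ with $0\le a\le r$ and $r\ge1$, whose blocks are already available. Then $s_{i,k}$ is available too, because $P_r-P_{r+1}$ has degree at most $r+1$ and no constant term.

Substituting (9) into (2) gives $\xi_k=w_k+P_J(\mathcal H)\xi_{k-J}$. Together with $\mathbf e_k=\sum_{r<J}P_r(\mathcal H)\xi_{k-r}$, this gives the response. ∎

## V. Stability Analysis

Consider a linear law with $\Lambda_\theta<\infty$ for some $\theta>1$. Fix $\chi>0$, put $\ell\triangleq\rho(\chi)$, and define
$$\beta_k\triangleq\frac{C_\theta\theta^{-k}\|\mathbf e_0\|+\Lambda_\theta\bar d\,h_k}{1-\Lambda_\theta\ell h_0},\qquad\Omega\triangleq\frac{\Lambda_1\bar d}{1-\Lambda_1\ell h_\infty}.$$

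**Theorem 1.** Let Assumptions 1–3 hold, and suppose that
$$h_k\le\theta h_{k+1}\ \text{ for all }k,\qquad\Lambda_\theta\ell h_0<1,\qquad\beta_0<\chi .\tag{10}$$
Then the solution is complete, and the following hold.

(a) $\|\mathbf e(t)\|\le\beta_k$ on $[t_k,t_{k+1}]$, and $\|\mathbf s_k\|/h_k\le2\beta_0/h_0+\bar d+\ell\beta_0$.

(b) If $0<\lambda_Vh_0\le\log\theta$, then $h_k=h_0\exp(-\lambda_V(t_k-t_0))$ is a schedule that meets the first condition in (10). With this schedule,
$$\|\mathbf e(t)\|\le\theta\beta_0\exp(-\lambda_V(t-t_0)).$$

(c) $\limsup_{t\to\infty}\|\mathbf e(t)\|/h(t)\le\Omega$, and for every unit $z\in\mathcal X$,
$$\limsup_{t\to\infty}\frac{|\langle z,\mathbf e(t)\rangle|}{h(t)}\le\sum_{r\ge0}\max_{w\in\mathcal W}\langle R_r^\top z,w\rangle+\Lambda_1\ell h_\infty\Omega .\tag{11}$$

*Proof.* Fix $\epsilon\in(0,\chi-\beta_0)$ and let $b_k\triangleq h_k\bar d+h_0\ell(\beta_k+\epsilon)$. Then $b_k\le\theta b_{k+1}$. By Assumption 3, $h_k\|\mathbf d\|\le b_k$ whenever $\|\mathbf e\|\le\beta_k+\epsilon$.

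Suppose inductively that the solution exists up to $t_k$ and that $\|w_{j+1}\|\le b_j$ for $0\le j<k$. Pair (3) with a unit vector and use $b_{k-r-1}\le\theta^{r+1}b_k$. This gives
$$\|\mathbf e_k\|\le C_\theta\theta^{-k}\|\mathbf e_0\|+\Lambda_\theta b_k=\beta_k+\Lambda_\theta\ell h_0\epsilon<\beta_k+\epsilon .\tag{12}$$
The same bound holds for $\mathbf e_k-\mathbf s_k+w$ whenever $w\in\mathcal X$ and $\|w\|\le b_k$. Indeed, this vector is the sum (3) at index $k+1$ with $w$ in place of $w_{k+1}$.

For $t=t_k+ah_k$ with $0<a\le1$,
$$\mathbf e(t)=(1-a)\mathbf e_k+a(\mathbf e_k-\mathbf s_k+w),\qquad w\triangleq\frac1a\int_{t_k}^t\Pi\mathbf d\,dt' .\tag{13}$$
If $\|\mathbf e\|\le\beta_k+\epsilon$ on $[t_k,t]$, then $\|w\|\le b_k$, and so $\mathbf e(t)$ obeys the strict bound in (12). Hence $\|\mathbf e\|$ never reaches $\beta_k+\epsilon$ on this interval. The derivative $\mathbf d-\mathbf s_k/h_k$ of $\mathcal H^+B\mathbf p-\mathbf q$ is then bounded, so the solution extends to $t_{k+1}$, and $\|w_{k+1}\|\le b_k$. This closes the induction. Letting $\epsilon\to0$ gives the first bound in (a).

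Since $\theta^{-k}\le h_k/h_0$,
$$\beta_k\le\beta_0h_k/h_0 .\tag{14}$$
The second bound in (a) follows from (14) and $\mathbf s_k=\mathbf e_k-\mathbf e_{k+1}+w_{k+1}$.

In (b), $t_k\to\infty$, since bounded $t_k$ would keep $h_k$ away from zero. Thus $h_k/h_{k+1}=\exp(\lambda_Vh_k)$ is at most $\theta$ and tends to $1$. The estimate follows from (14) and $t-t_k\le h_0$.

For (c), let $A\triangleq\limsup\|\mathbf e(t)\|/h(t)$, which is finite by (14). The distance from $\mathbf d$ to $\mathcal W$ has upper limit at most $\ell h_\infty A$. By convexity, the same is true of averages of $\mathbf d$ over late intervals.

Expand both vectors in (13) by (3), pair with $z$, and divide by $h_k$. The terms containing $\mathbf e_0$ tend to zero, because $\theta^kR_k^\top z\to0$. The remaining term of index $r$ is bounded by a constant times the summable sequence $\theta^{r+1}\|R_r^\top z\|$. As $h_{k+1}/h_k\to1$, its upper limit is at most
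$$\max_{w\in\mathcal W}\langle R_r^\top z,w\rangle+\ell h_\infty A\|R_r^\top z\| .$$
Fatou's lemma gives (11) with $A$ in place of $\Omega$. If $A>0$, choose $z$ along a limit point of $\mathbf e(t)/h(t)$ of norm $A$. Then $A\le\Lambda_1(\bar d+\ell h_\infty A)$, so $A\le\Omega$. ∎

**Remark 2.** The result is semi-global. Given a bound $r_0$ on $\|\mathbf e_0\|$ and a rate $\lambda_V$, take $\chi>C_\theta r_0$ and then $h_0$ small. If $\rho$ is bounded, one value of $h_0$ serves all initial conditions. For a constant period, part (a) recovers the type of conclusion in [4, Theorem 1], with an overshoot constant. Part (b) removes the residual ball, at the cost of an unbounded sampling rate.

## VI. Optimality Analysis

### A. A Given Sheaf

**Theorem 2.** Let $\mathcal H$ be invertible, with the topology directed or undirected, and let $\mathcal W$ be as in Assumption 3.

(a) Fix any controller, schedule, agent $i$, unit vector $z\in\mathcal F(i)$, and $\ell_0\ge0$. Some plant satisfying Assumptions 1–3, with $\rho\equiv\ell_0$ and $\mathbf e_0=0$, has
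$$\limsup_{t\to\infty}\frac{|\langle z,\mathbf e(t)\rangle|}{h(t)}\ge\sum_{r=0}^{N-1}\exp(r\ell_0h_\infty)\,\varphi_{i,r}(z)\ge\Phi_i(z).\tag{15}$$

(b) Under the hypotheses of Theorem 1, the local-section law achieves
$$\limsup_{t\to\infty}\frac{|\langle z,\mathbf e(t)\rangle|}{h(t)}\le\Phi_i(z)+\Lambda_1\ell h_\infty\Omega$$
for all agents $i$ and all basis vectors $z\in\mathcal F(i)$ at once. If $\mathcal W$ is a Euclidean ball, this holds for all unit $z\in\mathcal F(i)$.

The plant with $\ell_0=0$ is admissible for every $\rho$. So $\Phi_i(z)$ is the exact optimum when $h_k\to0$ or $\rho=0$. For a small constant period $h$, the optimal ultimate bound is $\Phi_i(z)h+O(h^2)$.

*Proof.* Part (b) follows from Lemma 1, (5), and (11). For a ball, $z\mapsto R_r^\top z$ agrees with the projection onto $W_{i,r}$ on all of $\mathcal F(i)$, so (5) holds for every $z$.

For (a), take $g_j=I$, $\omega_j=0$, $\mathbf x(t_0)=0$, and $f_j(x_j,t)=\ell_0x_j+\nu_j(t)$ at every vertex. Then $\mathbf d=\ell_0\mathbf e+\Psi\nu$. The assumptions hold if $\nu$ is smooth and $\Psi\nu(t)\in\mathcal W$.

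Choose $\mathbf x^r\in\Gamma_{i,r}$ such that $\Psi\mathbf x^r$ attains the maximum in (4). Let $\alpha(t)\in[0,1]$ be smooth, vanish near every $t_k$, and have mean over $[t_k,t_{k+1}]$ tending to $1$. The signal $\nu$ is built in blocks ending at $t_n$, for $n=N,2N,\dots$. Given $\nu$ up to $t_{n-N}$, consider the two continuations
$$\nu^\pm(t)=\pm\alpha(t)\mathbf x^r\quad\text{on }[t_{n-r-1},t_{n-r}],\qquad0\le r<N .$$

*Claim.* An agent $l$ receives the same data in both runs at every $t_k$ with $k\le n-1-\operatorname{dist}(l,i)$.

The proof is by induction on $k$, the case $k\le n-N$ being immediate. Agent $l$ and the agents in $N_l$ have distance at most $\operatorname{dist}(l,i)+1$ to $i$. By induction, their data agree in the two runs through $t_{k-1}$. They therefore send the same messages at $t_{k-1}$ and apply the same commands up to $t_k$. On $\{l\}\cup N_l$, the difference of the states at $t_k$ is thus the restriction of the cochain
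$$2\int_{t_{n-N}}^{t_k}\exp(\ell_0(t_k-t))\,\nu^+(t)\,dt .$$
This is a combination of the $\mathbf x^r$ with $r\ge n-k>\operatorname{dist}(l,i)$. Its coboundary vanishes on the edges that $l$ senses, so the readings agree too. The claim follows.

In particular, agent $i$ applies the same command in both runs up to $t_n$. The quantity $\langle z,\mathbf e\rangle$ depends only on $q_i$ and $\mathbf p$. Since the periods are nonincreasing,
$$
\begin{aligned}
\langle z,\mathbf e^+(t_n)-\mathbf e^-(t_n)\rangle&=2\int_{t_{n-N}}^{t_n}\exp(\ell_0(t_n-t))\langle z,\Psi\nu^+(t)\rangle\,dt\\
&\ge2(1-o(1))\,h_n\sum_{r<N}\exp(r\ell_0h_\infty)\,\varphi_{i,r}(z).
\end{aligned}
$$
In each block, keep the sign that gives the larger $|\langle z,\mathbf e(t_n)\rangle|$. The resulting plant satisfies (15). ∎

### B. A Given Condition Number

The worst sheaves of a given condition number turn out to be weighted paths.

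**Definition 4.** A *$\kappa$-chain* of length $n$ consists of positive numbers $m_j,c_j$, for $0\le j<n$, such that
$$\sum_{j<n}m_jv_j^2\le\sum_{j<n}c_j(v_j-v_{j+1})^2\le\kappa\sum_{j<n}m_jv_j^2\tag{16}$$
for all real $v_0,\dots,v_n$ with $v_n=0$. Its *partial sums* are $K_j\triangleq m_0+\dots+m_j$, and its *value* is $\sum_{j<n}\sqrt{K_0/K_j}$. Let $\gamma(\kappa)$ be the supremum of the values of all $\kappa$-chains.

Define also
$$c_*\triangleq\frac12\sup I(Y),\qquad I(Y)\triangleq\int_1^L\frac{\sqrt{Y'(x)}}{\sqrt x\,(x+Y(x))}\,dx .$$
The supremum is over all $L>1$ and all nondecreasing, absolutely continuous $Y:[1,L]\to[0,\infty)$. The next lemma turns (16) into a condition on consecutive terms.

**Lemma 4.** Consider numbers $0\le X_0<K_0<X_1<\dots<K_{n-1}<X_n$ and $0\le Y_0<\dots<Y_n$ satisfying
$$\frac1{K_j-X_j}+\frac1{X_{j+1}-K_j}\le\kappa\left(\frac1{K_j+Y_j}-\frac1{K_j+Y_{j+1}}\right),\qquad0\le j<n.\tag{17}$$
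For any such family, the $K_j$ are the partial sums of a $\kappa$-chain of length $n$. Conversely, the first $n$ partial sums of any $\kappa$-chain of length $n+1$ belong to such a family.

*Proof.* Given the family, let $1/c_j$ be the difference in parentheses in (17). The inequality $(a+b)^2/(A+A')\le a^2/A+b^2/A'$, for $A,A'>0$, gives
$$
\begin{aligned}
c_j(v_j-v_{j+1})^2&\ge(K_j+Y_j)v_j^2-(K_j+Y_{j+1})v_{j+1}^2,\\
\kappa^{-1}c_j(v_j-v_{j+1})^2&\le(K_j-X_j)v_j^2+(X_{j+1}-K_j)v_{j+1}^2 .
\end{aligned}
$$
Summing over $j$ gives (16).

Conversely, (16) says that two tridiagonal matrices with nonzero off-diagonal entries are positive semidefinite. Their pivots in Gaussian elimination are
$$a_j=c_{j-1}+c_j-m_j-\frac{c_{j-1}^2}{a_{j-1}},\qquad a'_j=\kappa m_j-c_{j-1}-c_j-\frac{c_{j-1}^2}{a'_{j-1}},$$
for $0\le j\le n$, with terms containing $c_{-1}$ omitted. They are positive for $j<n$, because a zero pivot of a semidefinite matrix forces its row to vanish. Define $X_j$ and $Y_j$ by
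$$K_j+Y_j=c_j-a_j,\qquad\kappa(K_j-X_j)=c_j+a'_j .$$
Then $X_0=Y_0=0$, and the recursions give, for $j<n$,
$$K_j+Y_{j+1}=\frac{c_j(c_j-a_j)}{a_j},\qquad\kappa(X_{j+1}-K_j)=\frac{c_j(c_j+a'_j)}{a'_j}.$$
By induction all four quantities are positive. Both sides of (17) equal $\kappa/c_j$, which also gives $Y_{j+1}>Y_j$. ∎

**Theorem 3.** Let $\mathcal W$ be the Euclidean ball of radius $\bar d$. Consider all undirected sheaves, of any size, for which $\mathcal H\ne0$ has its nonzero eigenvalues in $[\underline\lambda,\overline\lambda]$, with $\kappa=\overline\lambda/\underline\lambda>1$. Let $\epsilon>0$.

(a) One polynomial law, whose coefficients depend only on $\underline\lambda$, $\overline\lambda$, and $\epsilon$, has $\Lambda_1\le\gamma(\kappa)+\epsilon$ on every such sheaf. It has $\Lambda_\theta<\infty$ for $1\le\theta<\kappa/(\kappa-1)$, so Theorem 1 applies to it.

(b) There is such a sheaf, on a path with one target and with invertible $\mathcal H$, with the following property. For every controller and schedule, some plant satisfying Assumptions 1–3 with $\rho=0$ has
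$$\limsup_{t\to\infty}\|\mathbf e(t)\|/h(t)\ge(\gamma(\kappa)-\epsilon)\bar d .$$

(c) One has $(\sqrt\kappa+1)/2\le\gamma(\kappa)\le\sqrt\kappa$. Moreover, $\gamma(\kappa)/\sqrt\kappa\to c_*$ as $\kappa\to\infty$, and $0.662<c_*<0.670$.

*Proof.* **Step 1: chains give lower bounds.** Given a $\kappa$-chain, take a path with agents $0,\dots,n-1$, target $n$, and all stalks $\mathbb R$. Put $m_n\triangleq1$. Give the edge $(j,j+1)$ the restriction maps $\sqrt{\underline\lambda c_j/m_j}$ at $j$ and $\sqrt{\underline\lambda c_j/m_{j+1}}$ at $j+1$. With $q_j=\sqrt{m_j}\,v_j$, condition (16) places the spectrum of $\mathcal H$ in $[\underline\lambda,\overline\lambda]$.

For $r<n$, the cochain $(\sqrt{m_0},\dots,\sqrt{m_r},0,\dots,0)$ lies in $\Gamma_{0,r}$ and vanishes at the target. Its agent part therefore lies in $W_{0,r}$, so
$$\varphi_{0,r}(1)\ge\bar d\sqrt{K_0/K_r}.\tag{18}$$
By Theorem 2, $\bar d$ times the value of the chain is a lower bound for every controller. Comparison with the momentum law, through Lemma 2 and Theorem 1, gives $\gamma(\kappa)\le\sqrt\kappa$. A chain of nearly maximal value then proves (b).

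Let $\vartheta\triangleq(\sqrt\kappa+1)/(\sqrt\kappa-1)$. The numbers
$$K_j=\vartheta^{2j},\qquad X_j=Y_j=\vartheta^{2j-1}\tag{19}$$
satisfy (17) with equality. Hence $\gamma(\kappa)\ge\sum_{j\ge0}\vartheta^{-j}=(\sqrt\kappa+1)/2$.

**Step 2: a matching law.** Rescale so that $\underline\lambda=1$. For a probability measure $\mu$ on $[1,\kappa]$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The main point is that, for every $J$,
$$\sum_{r<J}\ \min_{P\in\mathcal P_r}\|P\|_\mu\le\gamma(\kappa).\tag{20}$$

Let $n\triangleq\min\{J,|\operatorname{supp}\mu|\}$, and let $\pi_0=1,\dots,\pi_{n-1}$ be the orthonormal polynomials of $\mu$. Their zeros lie in $[1,\kappa]$, so $\phi_j\triangleq\pi_j(0)\ne0$. Put $m_j\triangleq\phi_j^2$. By the Cauchy–Schwarz inequality, the term of index $r<n$ in (20) equals $K_r^{-1/2}$. For $n\le r<J$ it is zero, since $P$ can vanish on the support.

The matrix $\mathsf A\triangleq(\int\lambda\pi_j\pi_l\,d\mu)_{j,l<n}$ is tridiagonal with spectrum in $[1,\kappa]$. Write $\mathsf A=U^\top U$ with $U$ invertible and upper bidiagonal. The three-term recurrence at $\lambda=0$ gives $(\mathsf A\phi)_j=0$ for $j<n-1$. Since $U^\top$ is lower triangular, $(U\phi)_j=0$ for these $j$ as well. For $y_j=\phi_jv_j$ and $v_n=0$, it follows that
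$$y^\top\mathsf Ay=\sum_{j<n}U_{jj}^2\phi_j^2\,(v_j-v_{j+1})^2,\qquad\|y\|^2=\sum_{j<n}m_jv_j^2 .$$
Thus $c_j\triangleq U_{jj}^2\phi_j^2$ defines a $\kappa$-chain with $K_0=1$. Its value is the left side of (20), which proves (20).

The function $\sum_{r<J}\|P_r\|_\mu$ is continuous and convex in $(P_r)$, and weak-* continuous and concave in $\mu$. The set of measures is weak-* compact. By Sion's theorem and (20), there are $P_r\in\mathcal P_r$ with
$$\sum_{r<J}\|P_r\|_\mu\le\gamma(\kappa)+\epsilon/2\quad\text{for all }\mu .$$
Take $P_J(\lambda)\triangleq(1-\lambda/\kappa)^J$. A unit vector $z\in\mathcal X$ has a spectral measure $\mu$ on $[1,\kappa]$ with $\|P(\mathcal H)z\|=\|P\|_\mu$. By Lemma 3, whenever $\theta(1-1/\kappa)<1$,
$$\Lambda_\theta\le\frac{\theta^J(\gamma(\kappa)+\epsilon/2)}{1-\theta^J(1-1/\kappa)^J}.$$
Choosing $J$ large proves (a).

**Step 3: bounds on $c_*$.** For $Y(x)=(x-1)\sinh^2u$, integration gives $I(Y)\to2u/\cosh u$ as $L\to\infty$. The choice $u=1.2$ yields $c_*>0.662$.

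For general $Y$, let $Z\triangleq1/(x+Y)$, so that $Y'Z^2=-Z'-Z^2$ and $Z(1)\le1$. For positive $\psi\in\mathcal C^1$, integration by parts gives
$$\int_1^L\psi^2(-Z'-Z^2)\,dx\le\psi(1)^2+\int_1^L(2\psi\psi'Z-\psi^2Z^2)\,dx\le\psi(1)^2+\int_1^\infty\psi'^2dx .$$
Take $\psi(x)=x^{1/6}-3/4$. By the Cauchy–Schwarz inequality,
$$I(Y)^2\le\Bigl(\psi(1)^2+\int_1^\infty\psi'^2dx\Bigr)\int_1^\infty\frac{dx}{x\psi^2}=\frac5{48}\cdot\frac{32}3(3-\log4)<1.794 .$$
Hence $c_*<0.670$.

**Step 4: the upper limit.** Take a $\kappa$-chain of length $n+1\ge2$, scaled so that $K_0=1$, with $X_j,Y_j$ from Lemma 4. Let $Y=Y_1$ on $[1,X_1]$. For $1\le j<n$, let $Y$ run from $Y_j$ to $Y_{j+1}$ on $[X_j,X_{j+1}]$ in such a way that $1/(K_j+Y)$ is affine. The left side of (17) is at least $4/(X_{j+1}-X_j)$, so
$$\int_{X_j}^{X_{j+1}}\frac{\sqrt{Y'}}{K_j+Y}\,dx=\sqrt{(X_{j+1}-X_j)\Bigl(\frac1{K_j+Y_j}-\frac1{K_j+Y_{j+1}}\Bigr)}\ge\frac2{\sqrt\kappa}.$$

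If $X_{j+1}\le(1+\epsilon)X_j$, then $x\le(1+\epsilon)K_j$ on this interval, and therefore
$$K_j^{-1/2}\le(1+\epsilon)^{3/2}\,\frac{\sqrt\kappa}2\int_{X_j}^{X_{j+1}}\frac{\sqrt{Y'}}{\sqrt x\,(x+Y)}\,dx .$$
These indices contribute at most $(1+\epsilon)^{3/2}c_*\sqrt\kappa$ to the value. The $l$th of the other indices in $\{1,\dots,n-1\}$ has $K_j>X_j\ge(1+\epsilon)^{l-1}$. Together with $j=0$ and $j=n$, they contribute at most a constant depending only on $\epsilon$. Since $\epsilon$ is arbitrary, $\limsup\gamma(\kappa)/\sqrt\kappa\le c_*$.

**Step 5: the lower limit.** Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the functional $I$ is continuous under $L^1$ convergence of $Y'$ with $Y(1)$ fixed. It therefore suffices to consider $Y\in\mathcal C^1[1,L]$ with $Y'>0$. Start from $X_0=1$ and, for as long as $X_{j+1}\le L$, set
$$\Delta_j\triangleq\frac{2(1+\epsilon)(X_j+Y(X_j))}{\sqrt{\kappa Y'(X_j)}},\qquad X_{j+1}\triangleq X_j+\Delta_j,\qquad K_j\triangleq X_j+\frac{\Delta_j}2 .$$
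Put $Y_j\triangleq Y(X_j)$. The left side of (17) is $4/\Delta_j$. As $\kappa\to\infty$, the right side is $(1+\epsilon)^2(1+o(1))\,4/\Delta_j$, uniformly in $j$. For large $\kappa$, Lemma 4 thus gives a chain of value at least
$$\sum_jK_j^{-1/2}=\frac{\sqrt\kappa}{2(1+\epsilon)}\sum_j\frac{\sqrt{Y'(X_j)}\,\Delta_j}{\sqrt{K_j}\,(X_j+Y_j)} .$$
The last sum converges to $I(Y)$. Hence $\liminf\gamma(\kappa)/\sqrt\kappa\ge c_*$. ∎

**Remark 3.** Sampled with period $h$, the proportional law of [4] has response $(I-k_1h\mathcal H)^r$. If both spectral bounds are attained, then for any $k_1$ one of them satisfies $|1-k_1h\lambda|\ge(\kappa-1)/(\kappa+1)$. A mismatch along the corresponding eigenvector, with constant or alternating sign, produces an ultimate error of at least $\frac{\kappa+1}2\bar dh$ (compare [8, Theorem 3.2]). The momentum law replaces this factor by $\sqrt\kappa$ using the same samples. By Theorem 3, its factor is less than twice the minimax one, and less than $1.52$ times it for large $\kappa$.

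**Remark 4.** The sampling condition also has the right order. For the momentum law with constant period, $\Lambda_\theta\ell h<1$ holds for some $\theta>1$ whenever $\ell h<1/\sqrt\kappa$. Suppose instead that $\rho\equiv\ell$ and $\ell h\ge\log\vartheta$, where $\log\vartheta\sim2/\sqrt\kappa$. Then (15), (18), and (19) force an ultimate error of at least $N\bar dh$ on a path of $N$ agents. In that regime, no controller admits a bound independent of the network size.

## VII. Examples

In these examples the stalks are $\mathbb R$, the set $\mathcal W$ is a Euclidean ball, $\rho=0$, and the period $h$ is constant. The paths have agents $0,\dots,N-1$ and target $N$, with $N\ge2$.

**Example 1 (Constant sheaf on a path).** Here $W_{0,r}$ consists of the vectors whose first $r+1$ entries agree. The optimal ultimate error of agent $0$ is therefore exactly
$$\bar dh\sum_{r=1}^Nr^{-1/2}<2\sqrt N\,\bar dh .$$
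Stability of sampled proportional feedback requires $k_1h<1$, since $\lambda_{\max}\{\mathcal H\}\ge2$. The constant mismatch $\bar d\,\mathbf 1/\sqrt N$ then leaves that agent with error $\bar d\sqrt N(N+1)/(2k_1)>\tfrac12N^{3/2}\bar dh$.

**Example 2 (Rescaling along a path).** Give each edge $(j,j+1)$ the restriction maps $1$ at $j$ and $2$ at $j+1$. The test vector $q_j=2^{-j}$ shows that $\lambda_{\min}\{\mathcal H\}\le4^{1-N}$, while $\lambda_{\max}\{\mathcal H\}\ge5$. By Remark 3, proportional feedback has worst-case ensemble error above $\tfrac124^N\bar dh$. Since $\Phi_i(1)\le N\bar d$ for each agent, the local-section law achieves at most $N^{3/2}\bar dh$.

**Example 3 (A directed cycle).** Let each of three agents sense the next one, with restriction maps $1$ at itself and $3$ at its successor. Let each also sense one common target through identity maps. Then $\eta_i=2q_i-3q_{i+1}-p$. The matrix $\mathcal H$ has the eigenvalue $-1$ and two eigenvalues of real part $7/2$. Proportional feedback is unstable for every nonzero gain, even in continuous time. Since $\mathcal H$ is invertible, Theorems 1 and 2 apply to the local-section law.

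## VIII. Conclusion

When the harmonic extension is unique and information travels one hop per sample, the best tracking accuracy of an agent is determined, to first order in the period, by the local sections around it. For undirected sheaves of condition number $\kappa$ and a Euclidean mismatch bound, the minimax constant grows as $c_*\sqrt\kappa$ with $c_*=0.66\ldots$, compared with at least $(\kappa+1)/2$ for proportional feedback.

The analysis assumes fixed linear restriction maps, synchronous clocks, exact readings and messages, and no actuator limits. It does not settle the optimum under measurement noise, or whether the constant $c_*$ can be reached without messages.
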